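\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A Convergent Patchy Method for the Infinite Horizon Hamilton-Jacobi-Bellman Equation and its Accuracy for Nonsmooth Optimal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bound of Hunt and Krener for the patchy method requires a smooth optimal cost and grows exponentially with the number of patches.
We give a patchy method whose error bound has neither restriction.
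It applies to control affine problems with a cost quadratic in the control, $C^{d+2}$ data ($d\ge1$), a stabilizable linearization and a state cost that is nondegenerate at the origin.
The domain is any compact set on which the optimal cost is bounded and from which optimal trajectories exist, stay bounded and approach the origin uniformly.
For suitable parameters independent of the mesh size $h$, the maximum error is $O(h^{d+2})$, even across kinks and caustics.
Derivatives of order $k\le d+1$ have error $O(h^{d+2-k})$ where the optimal cost is $C^{d+2}$.
In fixed dimension and exact arithmetic, the method takes $O(h^{-n})$ evaluations of the data and $O(h^{-n}\log(1/h))$ operations.
No deterministic method with that many evaluations has a better worst case order.
\end{abstract}

\section{Introduction}

This paper concerns the numerical solution of the infinite horizon problem
\begin{subequations}\label{eq:problem}
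\begin{equation}
\text{minimize}\quad\int_0^\infty l(x,u)\,dt,\qquad l(x,u)=q(x)+\tfrac12u^Tr(x)u,
\end{equation}
where the state $x\in\RR^n$ and the control $u\in\RR^m$ are related by
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x(0)=x^0.
\end{equation}
\end{subequations}
A locally square integrable control is \emph{admissible} if its trajectory exists for all $t\ge0$ and tends to the origin.
The optimal cost $\pi(x^0)\in[0,\infty]$ is the infimum of the integral over admissible controls.

The patchy method of Navasca and Krener \cite{NK} starts from Al'brekht's Taylor polynomial of $\pi$ at the origin \cite{Al} and surrounds it with rings of patches, each carrying its own polynomial.
Hunt and Krener \cite{HK} proved an error bound for a version of it.
They assume a scalar control, $C^{d+2}$ data, and an optimal cost that is a $C^{d+2}$ strict Lyapunov function.
Their polynomial $P^i$ of degree $d+1$, on the $i$th of a sequence of patches of size $h$, satisfies
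\begin{equation}\label{eq:HK}
\abs{D^k\pi-D^kP^i}\le K\Bigl(\frac{L^i-1}{L-1}+1\Bigr)h^{d+2-k}
\end{equation}
as long as $i$ is not too large.
Crossing a fixed domain takes on the order of $1/h$ patches, so, as they point out, \eqref{eq:HK} does not give convergence.

We change the way each ring is computed from the previous one, and obtain two improvements (Theorem \ref{thm:main} and Corollary \ref{cor:smooth}).
First, on a compact sublevel set where $\pi$ is a smooth strict Lyapunov function, \eqref{eq:HK} becomes $Kh^{d+2-k}$, with no limit on the number of patches.
Second, the bound $Kh^{d+2}$ on the cost itself needs no smoothness of $\pi$.
Under the standard assumptions at the origin it holds, for example, on any compact set when $q>0$ away from the origin and $\pi$ is locally bounded with bounded sublevel sets.
The method also produces admissible controls that are optimal to within $Kh^{d+2}$.
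Its work is within a logarithmic factor of the number of patches.

The order is the best possible for $C^{d+2}$ data (Theorem \ref{thm:lower}).
Some change of method is necessary, because the improved bound is false for the scheme of \cite{HK} (Proposition \ref{prop:HK}).
Our results are asymptotic in $h$ for fixed $n$, $m$ and $d$.
The constants and the thresholds for the parameters are not explicit, and we report no numerical experiments.

\subsection{The Hamilton-Jacobi-Bellman PDE and its characteristics}

The expression $\mathcal H(x,p,u)=p\cdot(f(x)+g(x)u)+l(x,u)$ is minimized by $u=\upsilon(x,p)\equiv-r(x)^{-1}g(x)^Tp$, and its minimum is
\[
H(x,p)=p\cdot f(x)-\tfrac12p^TW(x)p+q(x),\qquad W=gr^{-1}g^T.
\]
The Hamilton-Jacobi-Bellman (HJB) equation is $H(x,\nabla\pi)=0$.
Where $\pi$ is smooth, the optimal feedback is $\kappa(x)=\upsilon(x,\nabla\pi(x))$.
The characteristics, oriented away from the origin, solve
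\begin{equation}\label{eq:char}
x'=-H_p,\qquad p'=H_x,\qquad v'=H-p\cdot H_p.
\end{equation}
Since $H-p\cdot H_p=l(x,\upsilon(x,p))$, the variable $v$ accumulates the running cost.
We write $z=(x,p)$ and $\zeta=(x,p,v)$.

\subsection{Numerical solutions to the Hamilton-Jacobi-Bellman PDE}

Monotone schemes converge to nonsmooth solutions, but at low order \cite{CL}.
Higher orders are known in special situations.
Szpiro and Dupuis \cite{SD} prove second order accuracy in regions where the solution is regular, and Oberman and Salvador \cite{OS} prove higher orders for the eikonal equation in one dimension.
Potter and Cameron \cite{PC} observe second to third order convergence for marching methods that propagate derivatives.
Kang and Wilcox \cite{KW} interpolate values computed along characteristics, and Lanthaler and Stuart \cite{LS} obtain high order estimates in this way for classical solutions.
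A patchy method in discrete time is given in \cite{AK}.

Several of our ingredients are borrowed.
The description of the optimal cost as a minimum over the sheets of a Lagrangian manifold is studied in \cite{Day,OH}.
Backward integration from a neighborhood of the origin is used in \cite{Ho,SvdS,CZ}, and by Han and Yang \cite{HY}, who treat a nonsmooth cost and give residual based error bounds.
Interpolation between neighboring characteristics is the wavefront construction of \cite{VIG}; see \cite{JLSZ} for a recent integrator that crosses caustics.
Minima of smooth upper supports are basic to the theory of semiconcave functions \cite{CS}, to their approximation \cite{KV}, and to max-plus methods \cite{FM}.
With $N$ paraboloids of a common Hessian, the accuracy is limited to order $N^{-2/n}$ \cite{GMQ}.
Our passage from coarse inner rings to fine outer rings resembles nested iteration in multigrid \cite{Ha}.

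What we add is a combination of these ideas that can be analyzed at full order.
We know of no earlier scheme for \eqref{eq:problem}, or for a comparable multidimensional problem, with nearly linear work and a proved maximum norm error of arbitrarily high order for nonsmooth solutions.

\section{Derivation of the method}

\subsection{Optimal control problem assumptions}\label{sec:ass}

Fix $d\ge1$ and put $s=d+2$.
Let $X\subset\RR^n$ be the compact set on which the optimal cost is wanted.
We make three assumptions.
\begin{enumerate}
\item\label{a:smooth}
The data $f,g,q,r$ are $C^s$ on $\RR^n$, $q\ge0$, and $r(x)$ is symmetric positive definite.
\item\label{a:nice}
We have $f(0)=0$ and $q(0)=0$, the matrix $D^2q(0)$ is positive definite, and $(Df(0),g(0))$ is stabilizable.
\item\label{a:opt}
The optimal cost is bounded on $X$, and each point of $X$ has an optimal trajectory.
These trajectories can be chosen to lie in one bounded set and, for each $\epsilon>0$, to reach $\{\abs{x}\le\epsilon\}$ in a uniformly bounded time.
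\end{enumerate}
The next two lemmas use standard arguments and are proved in the appendix.

\begin{lemma}\label{lem:local}
Under assumptions \ref{a:smooth} and \ref{a:nice}, $\pi$ is a $C^s$ solution of the HJB equation on a neighborhood $U$ of the origin, with $\pi(0)=0$ and $\nabla\pi(0)=0$.
There are $\rho_0\in(0,1]$ and $c_0,\mu>0$ such that each solution of $\dot x=f+g\kappa$ with $\abs{x(0)}_\infty\le2\rho_0$ stays in $U$, is optimal, and satisfies
\[
\abs{x(t)}+\abs{\nabla\pi(x(t))}\le c_0e^{-\mu t}\abs{x(0)}.
\]
\end{lemma}

\begin{lemma}\label{lem:suff}
Let assumptions \ref{a:smooth} and \ref{a:nice} hold.
\begin{enumerate}
\item[(a)]
If $q>0$ away from the origin and $\{\pi\le c\}$ is bounded for some finite $c>\sup_X\pi$, then assumption \ref{a:opt} holds.
\item[(b)]
Suppose that $X_c=\{\pi\le c\}$ is compact, where $c>0$, that $\pi$ is a $C^s$ solution of the HJB equation near $X_c$, and that $\nabla\pi\cdot(f+g\kappa)<0$ on $X_c\setminus\{0\}$.
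Then assumption \ref{a:opt} holds on a compact neighborhood $X$ of $X_c$ on which $\pi$ is $C^s$.
\end{enumerate}
\end{lemma}

Case (b) is the setting of \cite{HK}, with a sublevel set as the computational domain.
Case (a) includes nonsmooth optimal costs; see \S\ref{sec:kink}.

\subsection{Overview of the method}

The method has four parameters that do not depend on the mesh: a radius $\rho\in(0,\rho_0]$ and positive integers $R$, $B$ and $M$.
For a mesh size $h=4^{-J}$, put
\begin{equation}\label{eq:scales}
\lambda_j=\rho R^{j-J},\qquad\eta_j=2^{-J-j},\qquad0\le j\le J.
\end{equation}
Ring $j\ge1$ starts on the cube $\abs{x}_\infty=\lambda_j$ and has relative mesh size $\eta_j$.
The last ring has $\lambda_J=\rho$ and $\eta_J=h$.
We will compute an approximation $\pi^j$ of $\pi$ on each of the sets
\begin{gather*}
X_0=\{\abs{x}_\infty\le2\lambda_1\},\qquad X_J=\{x\in X:\abs{x}_\infty\ge\rho\},\\
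X_j=\{\lambda_j\le\abs{x}_\infty\le2\lambda_{j+1}\}\quad(0<j<J).
\end{gather*}
The first one, $\pi^0$, is Al'brekht's Taylor polynomial of degree $d+1$.

Each ring is rescaled to unit size.
For $0<\lambda\le\rho_0$, dividing the state and the control by $\lambda$ gives a problem of the form \eqref{eq:problem} with data
\[
f_\lambda(\xi)=\lambda^{-1}f(\lambda\xi),\quad g_\lambda(\xi)=g(\lambda\xi),\quad q_\lambda(\xi)=\lambda^{-2}q(\lambda\xi),\quad r_\lambda(\xi)=r(\lambda\xi)
\]
and optimal cost $\pi_\lambda(\xi)=\lambda^{-2}\pi(\lambda\xi)$.
Because $f$, $q$ and $\nabla q$ vanish at the origin, these data are bounded in $C^s$ on bounded sets, uniformly in $\lambda$.
Likewise $\pi_\lambda$ is uniformly bounded in $C^s$ on $\abs{\xi}_\infty\le2$.

The basic step is a \emph{sweep} at scale $\lambda$ and mesh size $\eta$, where $1/\eta$ is an integer.
Its input is an approximation $\psi$ of $\pi_\lambda$ on the shell $Y=\{\frac12\le\abs{\xi}_\infty\le2\}$.
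Its output is a function $\hat\pi$ that approximates $\pi_\lambda$ farther out.
Ring $j$ is the sweep with
\begin{equation}\label{eq:ring}
\lambda=\lambda_j,\qquad\eta=\eta_j,\qquad\psi(\xi)=\lambda_j^{-2}\pi^{j-1}(\lambda_j\xi),\qquad\pi^j(x)=\lambda_j^2\hat\pi(x/\lambda_j).
\end{equation}
Note that $\lambda_jY\subset X_{j-1}$ when $R\ge2$.

\subsection{Computing the optimal cost and its gradient at the patch points}

Let $\Sigma=\{\abs{\omega}_\infty=1\}$.
Divide $\Sigma\times[0,B]$ into closed $n$-dimensional cubes of side $\eta$, called \emph{cells}, and denote its points by $w=(\omega,t)$.
Each cell has a tensor grid of $s^n$ \emph{nodes} with spacing $\theta=\eta/(s-1)$.
The nodes with $t=0$ are the \emph{patch points}.

Let $\beta_0,\dots,\beta_{s-1}$ be the weights for which $\sum_k\beta_kP(k)=P'(0)$ for all polynomials $P$ of degree less than $s$.
At a patch point $\omega$ we inherit from the previous ring by setting
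\begin{equation}\label{eq:seed}
\hat x=\omega,\qquad\hat v=\psi(\omega),\qquad\hat p_i=\frac1{M\eta}\sum_{k=0}^{s-1}\beta_k\,\psi(\omega+kM\eta e_i).
\end{equation}
A large $M$ damps the effect on $\hat p$ of the error in $\psi$.

\subsection{Computing the patches of a ring}

From each patch point we integrate \eqref{eq:char} for the scaled problem by the Taylor method of degree $s$ with step $\theta$.
One step uses the derivatives of the data up to order $s$ at one point, and we count this as one \emph{evaluation of the data}.
As soon as a node has $\abs{\hat z}>B$, we discard it and all later nodes with the same $\omega$.

A cell is \emph{kept} if none of its nodes is discarded.
On a kept cell, $\hat\zeta(w)=(\hat x(w),\hat p(w),\hat v(w))$ is the interpolant of the nodal values, of degree $d+1$ in each variable.
Let $\Lambda$ be the Lebesgue constant of this interpolation, which depends only on $n$ and $d$.
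The \emph{patch} of the cell is the set of points within distance $\eta^{s/2}$ of its image under $\hat x$.
Patches may overlap, and $\hat x$ need not be invertible.

\subsection{Computing the optimal cost and control away from a patch point}\label{sec:eval}

The output of the sweep is
\begin{equation}\label{eq:min}
\hat\pi(\xi)=\min\bigl\{\hat v(w)+\hat p(w)\cdot(\xi-\hat x(w)):\ w\text{ in a kept cell},\ \abs{\xi-\hat x(w)}^2\le\eta^s\bigr\}.
\end{equation}
We allow an error of $\eta^s$ in computing this minimum.
A point $w$ satisfying the constraints is \emph{feasible}.
If $w=(\omega,t)$ is feasible and gives the minimum to within $\eta^s$, the associated control for the scaled problem is
\begin{equation}\label{eq:control}
u(\tau)=\upsilon_\lambda\bigl(\hat z(\omega,t-\tau)\bigr),\qquad0\le\tau\le t.
\end{equation}

Given $x$, let $j\ge1$ be the largest index with $\lambda_j\le\abs{x}_\infty$, and let $j=0$ if there is none.
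The computed optimal cost is $\pi_h(x)=\pi^j(x)$.
The computed control applies \eqref{eq:control} for the rings $j,j-1,\dots,1$ in turn, each from the current state.
It then uses the feedback $\kappa^0(x)=\upsilon(x,\nabla\pi^0(x))$.

Finally we convert $\pi_h$ to ordinary polynomials.
Let $\Gamma=x_\Gamma+[0,h]^n$ be a cube contained in $X$, with $x_\Gamma\in h\ZZ^n$.
We denote by $\pi_\Gamma$ the polynomial of total degree at most $d+1$ that agrees with $\pi_h$ at the points $x_\Gamma+h\alpha/(d+1)$, where $\alpha$ runs over the multi-indices of order at most $d+1$.

\section{Analytical error bound for the method}\label{sec:bound}

As in \cite{HK}, the normalized error obeys a recursion $E_{j+1}=LE_j+T$.
Here one step of the recursion crosses a whole ring, and the ratio $R$ can be chosen so that $L\le\frac12$.
We first isolate the property of a sweep that makes this possible, and state the error bound at the end of the section.

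\subsection{Notation}

For $w=(\omega,t)$, let $\zeta(w)$ be the exact solution at time $t$ of \eqref{eq:char} for the scaled problem, starting from $(\omega,\nabla\pi_\lambda(\omega),\pi_\lambda(\omega))$.

\begin{definition}
A point $\xi$ is \emph{reached} at scale $\lambda$ if there is $w=(\omega,t)\in\Sigma\times[0,B]$ such that $x(w)=\xi$, $v(w)=\pi_\lambda(\xi)$, and $\abs{z(\omega,\cdot)}\le B-1$ on $[0,t]$.
\end{definition}

From now on $R$ is an integer with
\begin{equation}\label{eq:R}
R\ge8,\qquad L\equiv(\Lambda+1)2^sR^{-2}\le\tfrac12.
\end{equation}
This choice involves only $n$ and $d$.
By \eqref{eq:scales} it implies
\begin{equation}\label{eq:geom}
\lambda_j^2\eta_j^s=\rho^2(2^sR^{-2})^{J-j}h^s\le2^{j-J}h^s.
\end{equation}

\subsection{The ring condition}

\begin{definition}\label{def:ring}
The pair $(B,M)$ satisfies the \emph{ring condition} with constant $T$ if for every $\bar A>0$ there are $\bar\eta>0$ and $K'$ with the following property.
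Whenever $0<\lambda\le\rho_0$, $\eta\le\bar\eta$, $0\le A\le\bar A$ and $\abs{\psi-\pi_\lambda}\le A\eta^s$ on $Y$:
\begin{enumerate}
\item[(i)] $\abs{\hat\pi(\xi)-\pi_\lambda(\xi)}\le((\Lambda+1)A+T)\eta^s$ at every reached point $\xi$;
\item[(ii)] the control \eqref{eq:control} steers a reached point $\xi$ to some $\xi'\in Y$ at a cost of at most $\pi_\lambda(\xi)-\pi_\lambda(\xi')+K'\eta^s$;
\item[(iii)] the image under $\hat x$ of each kept cell has diameter at most $K'\eta$.
\end{enumerate}
\end{definition}

The essential feature is that the factor $\Lambda+1$ in (i) does not depend on how far the characteristics are followed.

\begin{lemma}\label{lem:growth}
Suppose that the ring condition holds and that, for all $J$ and $1\le j\le J$, every point of $X_j/\lambda_j$ is reached at scale $\lambda_j$.
Then there is a constant $E_0$ such that for all large $J$
\[
\abs{\pi^j-\pi}\le\Bigl(L^jE_0+\frac{1-L^j}{1-L}T\Bigr)\lambda_j^2\eta_j^s\quad\text{on }X_j,\qquad0\le j\le J.
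\]
Moreover, {\rm(ii)} and {\rm(iii)} hold in every ring with one constant $K'$.
\end{lemma}

\begin{proof}
Since $R\ge8$ and $s\ge3$, we have $\lambda_0^{s-2}\le8^{-J(s-2)}\le2^{-Js}=\eta_0^s$.
Taylor's theorem therefore gives $\abs{\pi^0-\pi}\le C(2R\lambda_0)^s\le E_0\lambda_0^2\eta_0^s$ on $X_0$, with $E_0$ independent of $J$.

Let $E_j$ be the expression in parentheses, so that $E_j\le E_0+2T$.
Take $\bar A=E_0+2T$, and take $J$ so large that $2^{-J}\le\bar\eta$.
Suppose the bound holds for some $j<J$.
By \eqref{eq:ring}, the input to ring $j+1$ has error at most $A\eta_{j+1}^s$ on $Y$, where $A=2^sR^{-2}E_j\le\bar A$.
Hence (i)--(iii) apply to that ring, and $(\Lambda+1)A+T=LE_j+T=E_{j+1}$.
\end{proof}

\subsection{Analytical bound on the error of the optimal cost}

An \emph{operation} is an exact arithmetic operation or comparison of real numbers.
We do not count the computation of $\pi^0$, which is independent of $h$.

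\begin{theorem}\label{thm:main}
Let the assumptions of \S\ref{sec:ass} hold, let $0<\rho\le\rho_0$, and let $R$ satisfy \eqref{eq:R}.
Choose $B$ sufficiently large, and then $M$ sufficiently large.
There are constants $K$ and $h_0>0$ such that the following hold for all $h=4^{-J}\le h_0$.
\begin{enumerate}
\item[(1)] At every $x\in X$,
\[
\abs{\pi(x)-\pi_h(x)}\le Kh^{d+2}.
\]
\item[(2)] On every lattice cube $\Gamma\subset X$ on which $\pi$ is $C^{d+2}$,
\[
\abs{D^k\pi-D^k\pi_\Gamma}\le K\bigl(1+\sup_\Gamma\abs{D^{d+2}\pi}\bigr)h^{d+2-k},\qquad0\le k\le d+1.
\]
\item[(3)] For every $x\in X$, the computed control is admissible and its cost is at most $\pi(x)+Kh^{d+2}$.
\item[(4)] There are at most $Kh^{-n}$ patches.
All the patches and all the polynomials $\pi_\Gamma$ can be computed with $Kh^{-n}$ evaluations of the data and $Kh^{-n}\log(1/h)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
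Choose $B$ by Lemma \ref{lem:reach} and $M$ by Theorem \ref{thm:ring}.
Then Lemma \ref{lem:growth} applies, and together with \eqref{eq:geom} it gives (1).

For (2), let $P$ be the Taylor polynomial of $\pi$ of degree $d+1$ at $x_\Gamma$, and let $N_\Gamma=1+\sup_\Gamma\abs{D^s\pi}$.
Then $\abs{D^k(\pi-P)}\le CN_\Gamma h^{s-k}$ on $\Gamma$.
By (1), the polynomial $\pi_\Gamma-P$ is bounded by $CN_\Gamma h^s$ at the interpolation points.
These points are unisolvent, so rescaling $\Gamma$ to the unit cube gives $\abs{D^k(\pi_\Gamma-P)}\le CN_\Gamma h^{s-k}$.

For (3), property (ii) says that ring $j$ steers any $y\in X_j$ to some $y'\in\lambda_jY\subset X_{j-1}$ at a cost of at most $\pi(y)-\pi(y')+K'\lambda_j^2\eta_j^s$.
The values of $\pi$ telescope, and by \eqref{eq:geom} the remaining terms sum to at most $2K'h^s$.
We arrive at a point $y\in X_0$, so $\abs{y}\le Ch$.
Near the origin $\abs{\kappa^0-\kappa}\le C\abs{x}^{s-1}$, so the two closed loops have the same Hurwitz linearization.
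For small $h$, the trajectory from $y$ under $\kappa^0$ therefore stays in $U$ and decays exponentially.
By the identity \eqref{eq:square} in the appendix, its cost is at most $\pi(y)+C\abs{y}^{2s-2}$.
This proves (3).

For (4), ring $j$ has $O(\eta_j^{-n})$ nodes and cells, and $\sum_j\eta_j^{-n}\le2h^{-n}$.
Each node or cell takes at most one evaluation of the data and $O(1)$ operations.
It remains to count the work in \eqref{eq:min}.

The function $\pi^j$ is needed only at the stencil points of ring $j+1$ and at the interpolation points of the cubes $\Gamma$.
These lie on lattices of spacing $\lambda_{j+1}\eta_{j+1}/(s-1)$ and $h/(s-1)$.
Both spacings are at least $\lambda_j\eta_j/(s-1)$.
If a kept cell has nodes $w_0,w_1,\dots$, its patch lies in the ball about $\hat x(w_0)$ of radius
\[
\eta_j+\Lambda\max_i\abs{\hat x(w_i)-\hat x(w_0)},
\]
which is $O(\eta_j)$ by (iii).
So each cell is relevant to only $O(1)$ lattice points, and we can list them by bisection in $O(\log(1/h))$ operations.

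For one cell and one lattice point, we must minimize a polynomial over a cube subject to one polynomial inequality.
The degrees are bounded in terms of $n$ and $d$.
By the Tarski-Seidenberg theorem \cite{BPR}, the existence of a feasible point with value at most $\gamma$ is equivalent to a fixed Boolean combination of polynomial inequalities in $\gamma$ and the coefficients.
It is therefore decided in $O(1)$ operations.
The objective is uniformly bounded, so bisection on $\gamma$ finds the minimum to within $\eta_j^s$ in $O(\log(1/h))$ operations.
We then sort the $O(\eta_j^{-n})$ results by lattice point and take the least value at each point.
The total is $O(h^{-n}\log(1/h))$.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let assumptions \ref{a:smooth} and \ref{a:nice} hold, and let $\pi$ be a smooth strict Lyapunov function on $X_c$ in the sense of Lemma \ref{lem:suff}(b).
With parameters chosen as in Theorem \ref{thm:main} and $h$ small, every lattice cube $\Gamma$ that meets $X_c$ satisfies
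\[
\sup_\Gamma\abs{D^k\pi-D^k\pi_\Gamma}\le Kh^{d+2-k},\qquad0\le k\le d+1,
\]
where $K$ depends on neither $h$ nor $\Gamma$.
\end{corollary}

\begin{proof}
For small $h$ these cubes lie in the set $X$ of Lemma \ref{lem:suff}(b), on which $D^s\pi$ is bounded.
\end{proof}

In \S\ref{sec:trunc} and \S\ref{sec:ring} we verify the two hypotheses of Lemma \ref{lem:growth}.
The proofs show that the parameters and constants depend on the problem only through three things: $C^s$ bounds for the data and $r^{-1}$ on bounded sets, the local solution of Lemma \ref{lem:local}, and the bounds in assumption \ref{a:opt}.

\section{Truncation error along the characteristics}\label{sec:trunc}

The right hand side of \eqref{eq:char} is only $C^{s-1}$, and we will only approximate $x$ and $p$ to order $s-1$.
However, \eqref{eq:min} is insensitive to an error in $\hat x$ if it comes with the matching error in $\hat v$.
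The relevant quantity is the \emph{defect}
\[
\Delta(\hat\zeta,\zeta)=\hat v-v-p\cdot(\hat x-x),
\]
and we show that it is one order smaller.

In this section and the next we drop the subscript $\lambda$ from the scaled problem.
Constants $C$ may depend on $B$, but not on $\lambda$, $\eta$, $M$ or $\psi$.
We state the result now and prove it after three lemmas.

\begin{theorem}\label{thm:trunc}
Suppose that at every patch point $\abs{\hat v-\pi(\omega)}\le a$ and $\abs{\hat p-\nabla\pi(\omega)}\le b$, where $\eta^{s-1}\le b\le\eta$.
If $\eta\le1/C$, then for every $w=(\omega,t)$ in a kept cell we have $\abs{z(\omega,\cdot)}\le B+1$ on $[0,t]$, and
\begin{equation}\label{eq:trunc}
\abs{\hat z(w)-z(w)}\le Cb,\qquad\abs{\Delta(\hat\zeta(w),\zeta(w))}\le\Lambda a+C\eta b.
\end{equation}
The image of a kept cell under $\hat x$ has diameter at most $C\eta$.
If $\abs{z(\omega,\cdot)}\le B-1$ on $[0,t]$, then every cell containing $(\omega,t)$ is kept.
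\end{theorem}

For the analysis, multiply $H$ by a fixed smooth function of compact support that equals one near $\{\abs{z}\le B+1\}$, and discard no nodes.
We undo this change at the end of the section.
The new $H$ is bounded in $C^s(\RR^{2n})$ uniformly in $\lambda$.
Hence $\zeta(w)$ exists on all of $\Sigma\times[0,B]$ and is uniformly bounded in $C^{s-1}$ on each cell.
Every solution of \eqref{eq:char} has bounded time derivatives of orders $1$ to $s$, and along it $v'-p\cdot x'=H$ is constant.

\begin{lemma}\label{lem:defect}
Any two solutions $\tilde\zeta$ and $\zeta$ of \eqref{eq:char} satisfy
\begin{equation}\label{eq:defect}
\Bigl\lvert\frac d{dt}\Delta(\tilde\zeta,\zeta)\Bigr\rvert\le C\abs{\tilde z-z}^2.
\end{equation}
On each cell, $\partial_iv(w)=p(w)\cdot\partial_ix(w)$ for every coordinate $w_i$.
\end{lemma}

\begin{proof}
Using $v'=H+p\cdot x'$ we find
\[
\frac d{dt}\Delta(\tilde\zeta,\zeta)=H(\tilde z)-H(z)-H_x(z)\cdot(\tilde x-x)-H_p(\tilde z)\cdot(\tilde p-p),
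\]
and \eqref{eq:defect} follows from Taylor's theorem.
For the time coordinate, the second claim holds because $H=0$ on $z(\omega,\cdot)$ by the HJB equation.
For the other coordinates, note that $\Delta(\zeta(\omega',t),\zeta(\omega,t))=O(\abs{\omega'-\omega}^2)$ at $t=0$, and hence for all $t\le B$ by \eqref{eq:defect}.
Now differentiate in $\omega'$ at $\omega'=\omega$.
\end{proof}

The next lemma is the source of the extra order.
We use it once for the time steps and once for the interpolation.

\begin{lemma}\label{lem:gain}
Let $k\ge2$, and let $x,p,v$ be $C^k$ functions on a cube of side at most one.
Suppose that each $\partial_iv-p\cdot\partial_ix$ is constant.
Then for any $w_0$ in the cube, the function $\sigma=v-p(w_0)\cdot x$ differs from its Taylor polynomial of degree $k$ at $w_0$ by at most $C\abs{w-w_0}^{k+1}$.
The constant depends only on $k$, the dimensions, and bounds for the derivatives of $x$ and $p$ of orders $1$ to $k$.
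\end{lemma}

\begin{proof}
Put $y=w-w_0$.
We have $\partial_i\sigma=\text{const}+(p-p(w_0))\cdot\partial_ix$.
The first factor is a polynomial vanishing at $y=0$, plus $O(\abs{y}^k)$.
The second is a polynomial plus $O(\abs{y}^{k-1})$.
Thus $\partial_i\sigma$ is a polynomial of degree at most $k-1$ plus $O(\abs{y}^k)$.
Integrating along the segment from $w_0$ to $w$ shows that $\sigma$ is a polynomial of degree at most $k$ plus $O(\abs{y}^{k+1})$.
That polynomial must be the Taylor polynomial.
\end{proof}

\begin{lemma}\label{lem:nodes}
Under the hypotheses of Theorem \ref{thm:trunc}, every node satisfies $\abs{\hat z-z}\le Cb$ and $\abs{\Delta(\hat\zeta,\zeta)}\le a+C\eta b$.
\end{lemma}

\begin{proof}
Fix a patch point, and let $\hat\zeta_k$ and $\zeta_k$ be the computed and exact values at time $k\theta$.
Let $\zeta^*$ be the result of following \eqref{eq:char} exactly from $\hat\zeta_k$ for time $\theta$.
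Taylor's theorem gives $\abs{\hat z_{k+1}-z^*}\le C\eta^s$.
The discrete Gronwall inequality then gives $\abs{\hat z_k-z_k}\le C(b+\eta^{s-1})\le Cb$.

The defect of one step is
\[
\Delta(\hat\zeta_{k+1},\zeta^*)=\bigl[(\hat v_{k+1}-\hat p_k\cdot\hat x_{k+1})-(v^*-\hat p_k\cdot x^*)\bigr]-(p^*-\hat p_k)\cdot(\hat x_{k+1}-x^*).
\]
The bracket is $O(\eta^{s+1})$ by Lemma \ref{lem:gain}, applied in the time variable with degree $s$.
The last term is $O(\eta\cdot\eta^s)$.
Directly from the definition of the defect,
\[
\Delta(\hat\zeta_{k+1},\zeta_{k+1})=\Delta(\hat\zeta_{k+1},\zeta^*)+\Delta(\zeta^*,\zeta_{k+1})+(p^*-p_{k+1})\cdot(\hat x_{k+1}-x^*).
\]
By \eqref{eq:defect}, the middle term is within $C\eta b^2$ of $\Delta(\hat\zeta_k,\zeta_k)$.
So in one step the defect changes by at most $C(\eta^{s+1}+\eta b^2+b\eta^s)\le C\eta^2b$.
There are at most $C/\eta$ steps, and the initial defect is $\hat v-\pi(\omega)$.
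\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
Let $I$ be the interpolation operator of a cell.
It reproduces polynomials of total degree less than $s$.
On the cell, $z$ is within $C\eta^{s-1}$ of such a polynomial, so Lemma \ref{lem:nodes} gives
\[
\abs{\hat z-z}\le\abs{I(\hat z-z)}+\abs{Iz-z}\le Cb.
\]
Since $z$ is Lipschitz and $b\le\eta$, this also gives the bound on the diameter.

Fix a point $w_0$ of the cell.
Put $p_0=p(w_0)$, $\sigma=v-p_0\cdot x$ and $\hat\sigma=\hat v-p_0\cdot\hat x$.
Throughout the cell,
\begin{equation}\label{eq:sigma}
\abs{\hat\sigma-\sigma-\Delta(\hat\zeta,\zeta)}=\abs{(p-p_0)\cdot(\hat x-x)}\le C\eta b.
\end{equation}
Hence $\abs{\hat\sigma-\sigma}\le a+C\eta b$ at the nodes.
By Lemma \ref{lem:defect} we may apply Lemma \ref{lem:gain} with $k=s-1$, and we obtain $\abs{I\sigma-\sigma}\le C\eta^s$.
Since $I\hat\sigma=\hat\sigma$, it follows that $\abs{\hat\sigma-\sigma}\le\Lambda a+C\eta b$ on the whole cell.
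A second use of \eqref{eq:sigma} gives \eqref{eq:trunc}.

It remains to remove the cutoff.
From any patch point, the computations with and without it agree up to and including the first node with $\abs{\hat z}>B$.
If $(\omega,t)$ lies in a kept cell and $t'\le t$, then $(\omega,t')$ also lies in a kept cell.
Therefore $\abs{z(\omega,t')}\le B+C\eta\le B+1$, and this characteristic is unaffected by the cutoff.
Conversely, suppose $\abs{z(\omega,\cdot)}\le B-1$ on $[0,t]$.
Then the nodes of a cell containing $(\omega,t)$, and all their predecessors, satisfy $\abs{\hat z}\le B-1+C\eta\le B$.
So the cell is kept.
\end{proof}

\section{The sweep satisfies the ring condition}\label{sec:ring}

\begin{theorem}\label{thm:ring}
Let assumptions \ref{a:smooth} and \ref{a:nice} hold.
For every $B$ there is $M_0$ such that $(B,M)$ satisfies the ring condition whenever $M\ge M_0$.
\end{theorem}

The minimum \eqref{eq:min} includes characteristics that are not optimal, among them some that have passed through a caustic.
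The next lemma shows that they do no harm, because each one provides an upper bound for $\pi$ up to a quadratic term.
It is a form of the usual semiconcavity argument \cite{CS}.

\begin{lemma}\label{lem:support}
Let $w=(\omega,t)\in\Sigma\times[0,B]$, and suppose $\abs{z(\omega,\cdot)}\le B+1$ on $[0,t]$.
Put $(\bar x,\bar p)(\tau)=z(\omega,t-\tau)$ and $\bar u=\upsilon(\bar x,\bar p)$.
If
\[
\abs{\xi-x(w)}+\sup_{[0,t]}\abs{u-\bar u}\le\epsilon\le1/C,
\]
then the trajectory $y$ from $\xi$ under $u$ satisfies $\abs{y(t)-\omega}\le C\epsilon$ and
\begin{equation}\label{eq:second}
\Bigl\lvert\int_0^tl(y,u)\,d\tau+\pi(y(t))-v(w)-p(w)\cdot(\xi-x(w))\Bigr\rvert\le C\epsilon^2.
\end{equation}
In particular, if $\abs{\xi-x(w)}\le1/C$, then
\begin{equation}\label{eq:support}
\pi(\xi)\le v(w)+p(w)\cdot(\xi-x(w))+C\abs{\xi-x(w)}^2.
\end{equation}
\end{lemma}

\begin{proof}
The control $\bar u$ has trajectory $\bar x$, which ends at $\omega$, and its cost on $[0,t]$ is $v(w)-\pi(\omega)$.
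Gronwall's inequality shows that $y$ exists on $[0,t]$ and that $\abs{y-\bar x}\le C\epsilon$.
Along $(\bar x,\bar p,\bar u)$ we have $\dot{\bar p}=-\mathcal H_x$ and $\mathcal H_u=0$.
Therefore
\begin{multline*}
\frac d{d\tau}\bigl[\bar p\cdot(y-\bar x)\bigr]+l(y,u)-l(\bar x,\bar u)\\
=\mathcal H(y,\bar p,u)-\mathcal H(\bar x,\bar p,\bar u)-\mathcal H_x(\bar x,\bar p,\bar u)\cdot(y-\bar x)=O(\epsilon^2).
\end{multline*}
Since $\bar p(t)=\nabla\pi(\omega)$ and $\pi$ is $C^2$ near $\Sigma$,
\[
\bar p(t)\cdot(y(t)-\omega)=\pi(y(t))-\pi(\omega)+O(\epsilon^2).
\]
Integrating over $[0,t]$ now gives \eqref{eq:second}.
For \eqref{eq:support}, take $u=\bar u$ and use $\pi(\xi)\le\int_0^tl(y,u)\,d\tau+\pi(y(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ring}]
Suppose $\abs{\psi-\pi}\le A\eta^s$ on $Y$.
If $(s-1)M\eta\le\frac12$, the stencils in \eqref{eq:seed} lie in $Y$.
By Taylor's theorem, the errors at the patch points are then at most
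\[
a=A\eta^s,\qquad b=C_1\bigl(A/M+M^{s-1}\bigr)\eta^{s-1},
\]
with a constant $C_1\ge1$.
Put $\delta=\eta^{s/2}$.
Since $s-1>s/2>1$, we can choose $\bar\eta$, depending on $\bar A$ and $M$, so that for $\eta\le\bar\eta$ and $A\le\bar A$ Theorem \ref{thm:trunc} applies and gives $\abs{\hat z-z}\le\delta$ on kept cells.
We also take $\bar\eta$ small enough for the uses of Lemma \ref{lem:support} below.
Note that $\delta^2\le\eta b$.

Let $w$ be feasible for $\xi$.
Then $\abs{\xi-x(w)}\le2\delta$, and at $w$
\begin{equation}\label{eq:compare}
\bigl\lvert\hat v+\hat p\cdot(\xi-\hat x)-v-p\cdot(\xi-x)\bigr\rvert
=\bigl\lvert\Delta(\hat\zeta,\zeta)+(\hat p-p)\cdot(\xi-\hat x)\bigr\rvert\le\Lambda a+C\eta b.
\end{equation}
By \eqref{eq:support}, every value that competes in \eqref{eq:min} is therefore at least $\pi(\xi)-\Lambda a-C\eta b$.

Now let $\xi$ be reached, by way of the parameter $w$.
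By Theorem \ref{thm:trunc}, $w$ lies in a kept cell.
It is feasible because $\abs{\xi-\hat x(w)}=\abs{x(w)-\hat x(w)}\le\delta$.
By \eqref{eq:compare}, its value is at most $\pi(\xi)+\Lambda a+C\eta b$.
Including the tolerance $\eta^s$ allowed in \eqref{eq:min}, we obtain
\[
\abs{\hat\pi(\xi)-\pi(\xi)}\le\Lambda a+C_2\eta b=\Bigl[\Bigl(\Lambda+\frac{C_1C_2}M\Bigr)A+C_1C_2M^{s-1}\Bigr]\eta^s.
\]
Neither $C_1$ nor $C_2$ depends on $A$, $\bar A$ or $M$.
This proves (i), with $M_0=C_1C_2$ and $T=C_1C_2M^{s-1}$.

For (ii), let $w=(\omega,t)$ be the point used in \eqref{eq:control}.
All the points $(\omega,t')$ with $t'\le t$ lie in kept cells, so $\abs{u-\bar u}\le C\delta$.
Lemma \ref{lem:support} applies with $\epsilon=C\delta$ and shows that $y(t)\in Y$ for small $\bar\eta$.
Combining \eqref{eq:second}, \eqref{eq:compare} and (i) gives
\[
\int_0^tl(y,u)\,d\tau+\pi(y(t))\le\pi(\xi)+K'\eta^s.
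\]
Property (iii) is part of Theorem \ref{thm:trunc}.
\end{proof}

Our last task is to show that a single value of $B$ serves all the rings.

\begin{lemma}\label{lem:reach}
Let the assumptions of \S\ref{sec:ass} hold, and fix $\rho$ and $R$.
If $B$ is large enough, then for all $J$ and $1\le j\le J$, every point of $X_j/\lambda_j$ is reached at scale $\lambda_j$.
\end{lemma}

\begin{proof}
First let $j<J$, so that $1\le\abs{\xi}_\infty\le2R$ and $\abs{\lambda_j\xi}_\infty\le2\rho_0$.
By Lemma \ref{lem:local}, the scaled closed loop trajectory $y$ from $\xi$ is optimal, and
\[
\abs{y(\tau)}+\abs{\nabla\pi(y(\tau))}\le2c_0\sqrt nRe^{-\mu\tau}.
\]
So $y$ meets $\Sigma$ within a time independent of $j$ and $J$.
Differentiating the HJB equation shows that $(y,\nabla\pi(y),\pi(y))$, run backward, solves \eqref{eq:char}.
Thus $\xi$ is reached when $B$ is large.

Now let $j=J$, so that the scale $\rho$ is fixed.
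Let $(y,u)$ be the scaled optimal pair from assumption \ref{a:opt}.
It meets $\Sigma$ at some point $\omega$ at a uniformly bounded time $t$.
Both $\sup\abs{y}$ and $\int\abs{u}^2$ are uniformly bounded, the latter because the cost is bounded and $r$ is uniformly positive definite on bounded sets.
Let $p$ solve the linear equation
\[
\dot p=-\mathcal H_x(y,p,u),\qquad p(t)=\nabla\pi(\omega).
\]
Since $\abs{\dot p}\le C(1+\abs{u})\abs{p}+C(1+\abs{u}^2)$ with $C$ independent of $B$, the function $p$ is uniformly bounded on $[0,t]$.

The control $u$ minimizes $\int_0^tl\,d\tau+\pi(y(t))$, with a free endpoint and a terminal cost that is smooth near $\omega$.
The derivative of this functional in a bounded direction $u_1$ is $\int_0^t\mathcal H_u(y,p,u)\cdot u_1\,d\tau$, and it must vanish.
Hence $u=\upsilon(y,p)$ almost everywhere, and $(y,p)$ run backward is the characteristic $z(\omega,\cdot)$.
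By optimality $v(\omega,t)=\pi(\xi)$.
So $\xi$ is reached when $B$ is large.
\end{proof}

\section{Examples and sharpness}

\subsection{A nonsmooth optimal cost}\label{sec:kink}

Take $n=m=2$, $f=0$, $g=r=I$ and $q=\frac12\abs{x}^2+\gamma\chi$.
Here $\chi\ge0$ is a nonzero smooth function, radial about $(2,0)$ and supported in the unit disc about that point.
The optimal cost is locally bounded and $\pi\ge\frac12\abs{x}^2$.
By Lemma \ref{lem:suff}(a), Theorem \ref{thm:main} applies on every compact set.

For large $\gamma$, $\pi$ is not differentiable at $x^*=(4,0)$.
If it were, its gradient there would be horizontal by symmetry.
By \eqref{eq:support}, the optimal characteristic of Lemma \ref{lem:reach} would have $p=\nabla\pi(x^*)$ at $x^*$, so it would remain on the $x_1$ axis.
Its cost would be at least $\int_1^3\sqrt{2q(x_1,0)}\,dx_1$, which tends to infinity with $\gamma$.
But a path around the disc has a cost independent of $\gamma$.

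\subsection{The scheme of Hunt and Krener}

In \cite{HK}, the derivatives of order two and higher at a new patch point are of two kinds.
Those taken only in directions orthogonal to the computed optimal direction are copied from the previous polynomial, and the others come from the HJB equation.
This rule alone excludes a bound like that of Corollary \ref{cor:smooth}.

\begin{proposition}\label{prop:HK}
For each $d\ge1$ there are a constant $c>0$ and a smooth problem with $n=2$ and $m=1$ that has the following properties.
It satisfies assumptions \ref{a:smooth} and \ref{a:nice}, and its optimal cost is a smooth strict Lyapunov function on $\RR^2$.
If the scheme of \cite{HK} can be run through the consecutive patch points $x^i=(i/N,0)$, $0\le i\le N$, then
\[
\abs{\partial_2^{d+1}\pi(x^N)-\partial_2^{d+1}P^N(x^N)}=c,
\]
whatever the value of $N$.
\end{proposition}

\begin{proof}
Let $\chi$ be smooth with compact support, equal to zero near the origin and to one near $e_1$.
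Put
\[
V=\tfrac12\abs{x}^2+\epsilon\chi(x)x_2^{d+1},\qquad f=-x,\quad g=e_1,\quad r=1,\quad q=x\cdot\nabla V+\tfrac12(\partial_1V)^2.
\]
For small $\epsilon>0$ we have $V\ge\frac14\abs{x}^2$ and $q\ge\frac12\abs{x}^2$.
Since $H(x,\nabla V)=0$, identity \eqref{eq:square} shows that $V$ is a strict Lyapunov function for the closed loop and that $\pi=V$.

On the $x_1$ axis, $f+gu$ is parallel to $e_1$ for every $u$.
So the derivative $\partial_2^{d+1}$ is copied at every step.
It is constant for a polynomial of degree $d+1$, and hence $\partial_2^{d+1}P^N=\partial_2^{d+1}\pi(0)$.
The true value at $x^N=e_1$ exceeds this by $c=\epsilon(d+1)!$.
\end{proof}

\subsection{A lower bound for all deterministic methods}

In terms of the number $N$ of evaluations of the data, Theorem \ref{thm:main} gives an error of order $N^{-s/n}$.
The standard bump function argument \cite{No} shows that this order cannot be improved.

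Take any problem that satisfies assumptions \ref{a:smooth} and \ref{a:nice} and the hypotheses of Lemma \ref{lem:suff}(a), with $X$ a neighborhood of the origin.
Let $U'\subset X\cap\{\abs{x}_\infty<\rho_0\}$ be an open ball about the origin, and let $D\subset U'\setminus\{0\}$ be a closed cube.
Let $\mathcal F_\epsilon$ be the family of problems obtained by replacing $q$ with $q-\varphi$, where $\varphi\ge0$ is smooth, is supported in $D$, and has $\|\varphi\|_{C^s}\le\epsilon$.

\begin{theorem}\label{thm:lower}
For small $\epsilon>0$, Theorem \ref{thm:main} holds for all members of $\mathcal F_\epsilon$ with the same parameters and constants.
There is $c'>0$ such that every deterministic algorithm that uses at most $N\ge1$ evaluations of the data, possibly chosen adaptively, has a maximum error on $X$ of at least $c'N^{-s/n}$ for some member of $\mathcal F_\epsilon$.
\end{theorem}

\begin{proof}
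Let $\pi^\varphi$ be the perturbed optimal cost.
Choose $\gamma\in(0,1)$ with $(1-\gamma)c>\sup_X\pi$.
For small $\epsilon$ we have $\varphi\le\gamma q$, and so $(1-\gamma)\pi\le\pi^\varphi\le\pi$.
Thus $\{\pi^\varphi\le(1-\gamma)c\}\subset\{\pi\le c\}$, and the proof of Lemma \ref{lem:suff}(a) gives assumption \ref{a:opt} with uniform bounds.
The proof of Lemma \ref{lem:local} uses only the sign of the state cost and the data near the origin, so all members have the same local solution.
This proves the first claim.

Run the algorithm with $\varphi=0$.
Divide $D$ into $k^n$ equal cubes, where $k=\lceil(2N)^{1/n}\rceil$.
At least half of them have no evaluation point in their interior.
In the interior of each of these, place a rescaled copy of a fixed bump, with height a small multiple of $k^{-s}$.
The sum $\varphi$ defines a member of $\mathcal F_\epsilon$ and has $\int\varphi\ge c_1k^{-s}$.
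The algorithm gives the same output for $q$ and for $q-\varphi$.

Let $\Phi_t$ be the optimal closed loop flow of the unperturbed problem.
Choose $t_0>0$ so that, for $t\le t_0$, $\Phi_t(U')$ contains $D$ and $\Phi_t$ has Jacobian at most two on $U'$.
Using the unperturbed optimal controls in the perturbed problem, we get
\[
\int_{U'}(\pi-\pi^\varphi)\,dx\ge\int_0^{t_0}\int_{U'}\varphi(\Phi_t(x))\,dx\,dt\ge\tfrac12t_0c_1k^{-s}.
\]
So the two optimal costs differ somewhere on $X$ by a fixed multiple of $N^{-s/n}$.
The common output misses one of them by at least half that amount.
\end{proof}

\section{Appendix}

\subsection{The optimal cost near the origin}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We use the following classical facts \cite{Lu,vdS}.
Under assumption \ref{a:nice}, the Riccati equation of the linearized problem has a positive definite solution $P$ for which $Df(0)-W(0)P$ is Hurwitz.
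The origin is a hyperbolic equilibrium of the Hamiltonian vector field $(H_p,-H_x)$.
Its local stable manifold is the graph of the gradient of a function $V$ with $V(0)=0$, $\nabla V(0)=0$, $D^2V(0)=P$ and $H(x,\nabla V)=0$.
By the stable manifold theorem, this manifold is as smooth as the vector field.
So $\nabla V$ is $C^{s-1}$ and $V$ is $C^s$.

For any classical solution $V$ of the HJB equation, with $\kappa=\upsilon(x,\nabla V)$, completing the square gives
\begin{equation}\label{eq:square}
\nabla V\cdot(f+gu)+l(x,u)=\tfrac12(u-\kappa)^Tr\,(u-\kappa).
\end{equation}
Let $D$ be a small closed ball about the origin on which $V$ is positive definite.
By \eqref{eq:square}, an admissible trajectory from $x$ that stays in $D$ costs at least $V(x)$.
One that leaves $D$ costs at least $\min_{\partial D}V>0$ after its last visit to $\partial D$.
For $x$ near the origin, $V(x)$ is smaller than this minimum.
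The closed loop trajectory from such an $x$ stays in $D$, decays exponentially, and costs exactly $V(x)$.
Hence $\pi=V$ near the origin, and the lemma follows for small $\rho_0$.
\end{proof}

\subsection{Sufficient conditions for the third assumption}

\begin{proof}[Proof of Lemma \ref{lem:suff}]
(a) Let $x\in X$, and take a minimizing sequence with costs at most $c$.
Its trajectories lie in $\{\pi\le c\}$, whose closure $D$ is compact.
The controls are therefore bounded in $L^2(0,\infty)$, and the trajectories are equicontinuous.
Along a subsequence, the controls converge weakly and the trajectories converge locally uniformly.
The limit solves the dynamics, because these are affine in $u$.
Its cost is at most $\pi(x)$, because $l$ is nonnegative and convex in $u$.

The limit trajectory is uniformly continuous, stays in $D$, and has $\int q\,dt\le c$.
Since $q>0$ away from the origin, it tends to the origin, and so it is optimal.
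It reaches $\{\abs{x}\le\epsilon\}$ within time $c/\min\{q(y):y\in D,\ \abs{y}\ge\epsilon\}$.

(b) The set $X_c$ is a neighborhood of the origin.
By continuity, the smoothness of $\pi$ and the strict inequality therefore persist on a compact neighborhood $D$ of $X_c$.
Choose $c'$ with $c<c'<\min_{\partial D}\pi$, and put $X=D\cap\{\pi\le c'\}$.
This is a compact neighborhood of $X_c$, and it is forward invariant for the closed loop.
By Lyapunov's theorem, the closed loop trajectories from $X$ tend to the origin uniformly.
By \eqref{eq:square} the trajectory from $x$ costs $\pi(x)$, so it is optimal.
\end{proof}

\end{document}
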